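# On the Role of Hypothesis Spaces in Iterative Learning: U-Shapes and the Chomsky Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learners which conjecture arbitrary programs can be made non-U-shaped, and even decisive and cautious. We show that, among hypothesis spaces which allow padding and effectively contain the regular languages, this is possible only if the membership problem of the space is Turing complete. We then determine how many U-shapes each level of the Chomsky hierarchy requires: unboundedly many for regular expressions and context-free grammars, and exactly one for context-sensitive grammars, against none for unrestricted grammars. For the two lowest levels we characterise the finite patterns of conjectures which can be avoided. Finally, every possible number of U-shapes is realised by some notation for the regular languages.

## 1 Introduction

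This paper is about language learning in the limit, as introduced by Gold [Gol67]. A learner reads a *text*, that is, an infinite list of the words of an unknown language, and proposes a grammar after each word. It succeeds if its proposals converge to a correct grammar. An *iterative* learner [Wie76] has no access to earlier words and computes each conjecture from the preceding conjecture and the current word.

Convergence says nothing about the conjectures made on the way, and many *update constraints* have been proposed to exclude unreasonable ones. A learner may, for instance, be required

- to keep the target language once it has conjectured it (non-U-shapedness),
- never to come back to a language it has given up (decisiveness), or
- never to pass to a proper subset of an earlier conjecture (cautiousness).

The first constraint comes from cognitive science. Children sometimes learn, unlearn and relearn a piece of grammar, and one would like to know whether such a *U-shape* can be necessary for learning [CC13].

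For Gold's criterion, Baliga, Case, Merkle, Stephan and Wiehagen [BCMSW08] showed that U-shapes are unnecessary. Case and Moelius [CM08] proved the same for iterative learners. Jain, Kötzing, Ma and Stephan [JKMS16] showed that iterative learners can even be made decisive, cautious and weakly monotonic.

In all three theorems the conjectures are programs which enumerate a language. Such a program can watch the learner and stop enumerating when it finds out that it might be abandoned. The conclusion of [JKMS16] points out that this may be impossible with, say, regular expressions, and asks for an understanding of the influence of the hypothesis space. This raises two questions: (a) what must a hypothesis space be like for these theorems to hold in it; and (b) how badly do they fail in the usual grammar formalisms?

Regarding (a), we prove that **the theorems hold only if the membership problem of the hypothesis space is as hard as the halting problem** (Theorem 5). We assume only that the space allows padding and that regular expressions can be translated into it. In particular, U-shapes are necessary in every such formalism which has a parsing algorithm, however slow.

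Regarding (b), let $u(\mathcal H)$ be the least $k$ such that every class which is iteratively learnable with the hypothesis space $\mathcal H$ is so learnable with at most $k$ U-shapes on each text. Figure 1 gives its values on the Chomsky hierarchy.

| Hypothesis space | $u(\mathcal H)$ | Reference |
|---|---|---|
| Regular expressions | $\infty$ | Corollary 11 |
| Context-free grammars | $\infty$ | Corollary 11 |
| Context-sensitive grammars | $1$ | Corollary 17 |
| Unrestricted grammars | $0$ | [CM08] |

**Fig. 1.** The number of U-shapes needed in iterative learning.

On the two lowest levels much more is true. There is a single class of regular languages which can be learnt iteratively, and can be learnt conservatively with full memory, but on which every iterative learner goes through *every* finite pattern of conjectures sharing a word with the target (Theorem 10). All remaining patterns can be avoided. On this class, therefore, it is forgetting that causes the U-shapes.

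That the choice of hypothesis space affects learnability is well known from the work of Lange and Zeugmann [LZ96, LZZ08]. The closest earlier work is that of Jain, Stephan and Ye [JSY08] on conservative and non-U-shaped learning of indexed families in prescribed spaces, and that of Jain and Stephan [JS08, JS10] on learning in non-acceptable numberings. Jain, Moelius and Zilles [JMZ13] considered iterative learners which are prevented from coding, and Berger et al. [Ber20a, Ber20b] mapped learning criteria with decidable hypotheses. Here the space is fixed, and the question is whether *all* its learners can be brought into a normal form without leaving it.

Several ingredients are borrowed. Adding a sublanguage to a class after a learner has committed itself goes back to Angluin [Ang80]. Spoiling a conjecture which is going to be abandoned is the method of [BCMSW08, CK10]. The simulation in Section 6 is a variant of those in [CM08, JKMS16].

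Sections 2 and 3 contain the definitions, and Section 4 deals with question (a). Sections 5 and 6 establish Figure 1. Section 7 shows that each of the values $0,1,2,\ldots,\infty$ occurs for a space which describes exactly the regular languages.

## 2 Mathematical Preliminaries

We use the recursion-theoretic notation of Rogers [Rog67]. The set $\mathbb N$ is identified with $\{a,b\}^*$ in length-lexicographic order. Inequalities and intervals $[0,x]$ refer to numbers, and $|w|$ is the length of the word $w$. The symbol $\subset$ denotes proper inclusion, and $L(R)$ is the language of the regular expression $R$. Finite objects are coded by numbers without further mention. The pairing function satisfies $\langle x,y\rangle\ge y$.

Let $\varphi$ be an acceptable numbering of the partial recursive functions, $W_e=\mathrm{dom}(\varphi_e)$ and $K=\{j\mid j\in W_j\}$. Fix a Turing machine accepting $K$, and let $K_s$ be the set of inputs which it accepts within $s$ steps. Every r.e. set is one-one reducible to $K$. An r.e. set $E$ is *Turing complete* if $K\le_T E$.

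**Definition 1.** A *hypothesis space* is a family $\mathcal H=(H_i)_{i\in\mathbb N}$ of sets such that

1. its *membership problem* $\{\langle i,x\rangle\mid x\in H_i\}$ is r.e.;
2. there is a one-one recursive function $\mathrm{pad}$ with $H_{\mathrm{pad}(i,z)}=H_i$ for all $i,z$;
3. from a regular expression $R$ one can compute an $i$ with $H_i=L(R)$.

The space is *decidable* if its membership problem is recursive.

We write $H_{i,s}$ for the part of $H_i$ enumerated within $s$ steps. The four formalisms of Figure 1 are hypothesis spaces, where context-sensitive grammars have the usual provision for the empty word. Some assumption like the second one is needed for our questions: if every language has only one index, then an iterative learner never leaves a correct conjecture (compare [JKMS16, Lemma 22]).

## 3 Learning Criteria

Our notation for criteria is that of [Köt09, JKMS16]. A *text* is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $T$ is a text *for* $\mathrm{content}(T)$. A text is *fat* if every number in its content occurs infinitely often. A finite sequence is *over* $L$ if its content is a subset of $L$. We write $T[t]$ for the initial segment of length $t$, $\diamond$ for concatenation and $\emptyset$ for the empty sequence.

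A *full-information learner* (**G**) is a partial recursive function $N$ from finite sequences to indices. Its conjectures on $T$ are $p(t)=N(T[t])$. An *iterative learner* (**It**) consists of an initial conjecture $M(\emptyset)$ and a partial recursive update function $M$. We put $M^*(\emptyset)=M(\emptyset)$ and $M^*(\sigma\diamond x)=M(M^*(\sigma),x)$, and the conjectures on $T$ are $p(t)=M^*(T[t])$. By padding, an iterative learner can carry a finite object, its *state*, in its conjecture. The state then has to converge as well.

A learner $\mathbf{Ex}_{\mathcal H}$-*learns* $L$ from a text $T$ for $L$ if all $p(t)$ are defined and they converge to an $i$ with $H_i=L$. Figure 2 lists the nine update constraints studied in [JKMS16].

$$
\begin{array}{ll}
\mathbf{Consv}: & \mathrm{content}(T[t+1])\subseteq H_{p(t)}\Rightarrow p(t+1)=p(t);\\
\mathbf{Caut}: & \neg\,(H_{p(t)}\subset H_{p(s)});\\
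\mathbf{NUSh}: & H_{p(r)}=H_{p(t)}=L\Rightarrow H_{p(s)}=L;\\
\mathbf{SNUSh}: & H_{p(r)}=H_{p(t)}=L\Rightarrow p(s)=p(r);\\
\mathbf{Dec}: & H_{p(r)}=H_{p(t)}\Rightarrow H_{p(s)}=H_{p(r)};\\
\mathbf{SDec}: & H_{p(r)}=H_{p(t)}\Rightarrow p(s)=p(r);\\
\mathbf{SMon}: & H_{p(s)}\subseteq H_{p(t)};\\
\mathbf{Mon}: & H_{p(s)}\cap L\subseteq H_{p(t)};\\
\mathbf{WMon}: & \mathrm{content}(T[t])\subseteq H_{p(s)}\Rightarrow H_{p(s)}\subseteq H_{p(t)}.
\end{array}
$$

**Fig. 2.** Update constraints. Here $L=\mathrm{content}(T)$, and each condition is required for all $r\le s\le t$.

For a constraint $\delta$, the collection $\mathbf{TxtIt}\delta\mathbf{Ex}_{\mathcal H}$ consists of the classes $\mathcal L$ for which one iterative learner learns every member from every text and obeys $\delta$ on these texts. We write **G** in place of **It** for full-information learners, and $\mathbf{Txt}^{\mathrm{fat}}$ if only fat texts are considered.

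If an iterative learner $M$ learns $L$ from every text, then it has a *locking sequence* for $L$ [BB75]. This is a $\sigma$ over $L$ such that $M^*(\sigma)$ is an index for $L$ and $M^*(\sigma\diamond\tau)=M^*(\sigma)$ for all $\tau$ over $L$.

**Definition 2.** Suppose a learner learns $L$ from $T$. Its *number of U-shapes* on $T$ is the number of $t$ with $H_{p(t)}=L\ne H_{p(t+1)}$. We let $u(\mathcal H)$ be the least $k$ such that every $\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$ has a $\mathbf{TxtItEx}_{\mathcal H}$-learner with at most $k$ U-shapes on every text for a member of $\mathcal L$. If there is no such $k$, then $u(\mathcal H)=\infty$.

Unrestricted grammars form an acceptable numbering, so the last row of Figure 1 follows from the next result.

**Theorem 3 (Case and Moelius [CM08]; Jain, Kötzing, Ma and Stephan [JKMS16]).** *If $\mathcal H$ is an acceptable numbering of the r.e. sets, then $\mathbf{TxtIt}\delta\mathbf{Ex}_{\mathcal H}=\mathbf{TxtItEx}_{\mathcal H}$ for each $\delta\in\{\mathbf{NUSh},\mathbf{Dec},\mathbf{Caut},\mathbf{WMon}\}$.*

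## 4 Spaces in Which U-Shapes Can Be Avoided

In this section we show that the conclusion of Theorem 3 implies Turing completeness. We begin with a lemma from recursion theory.

By Martin's theorem [Mar66], an r.e. set computes a function dominating all recursive functions iff it is high, and high sets need not be complete. The lemma says that completeness does follow if the point from which on domination holds can be found in the limit. As in Arslanov's completeness criterion [Ars81], the recursion theorem is used to turn changes of $K$ into changes of the oracle. Here we need an infinite chain of functions, each of which also records when the limit process for the next one has settled.

**Lemma 4.** *Let $\mu(x)=\lim_s\mu_s(x)$ be total, where $\mu_s(x)$ is recursive and non-decreasing in $s$. Let $\theta$ be a recursive function such that, whenever $\varphi_e$ is total, $\lim_s\theta(e,s)$ exists and*
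$$\varphi_e(x)<\mu(x)\quad\text{for all }x\ge\lim_s\theta(e,s).$$
*Then $K\le_T\mu$.*

*Proof.* Replacing $\theta(e,s)$ by $\max_{r\le s}\theta(e,r)$, we may assume that $\theta$ is non-decreasing in $s$. We define partial recursive functions $\psi_0,\psi_1,\ldots$ in stages. By the recursion theorem, the construction may use a recursive sequence $e_0,e_1,\ldots$ with $\varphi_{e_n}=\psi_n$.

Call $s$ an *$n$-request* if
$$n\in K_{s+1}\setminus K_s\quad\text{or}\quad\theta(e_{n+1},s+1)\ne\theta(e_{n+1},s).$$
Let $\ell_n(s)$ be the least argument on which $\psi_n$ is undefined at the beginning of stage $s$. At stage $s$ we set $\psi_n(\ell_n(s))=s$ if at least one of the following holds.

1. $\ell_n(s)<\theta(e_n,s)$.
2. The stage $s$ is an $n$-request. In this case the argument $\ell_n(s)$ of $\psi_n$ is *marked*.
3. Some argument $x\ge\theta(e_n,s)$ of $\psi_n$, marked before stage $s$, satisfies $\mu_s(x)\le\psi_n(x)$.

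Otherwise $\psi_n$ is not extended at stage $s$.

Each limit $\theta_n=\lim_s\theta(e_n,s)$ exists. Otherwise (1) would make $\psi_n$ total, and the limit would exist by assumption. Hence, for each $n$, there are only finitely many $n$-requests and finitely many marked arguments.

Each $\psi_n$ has a finite domain. Otherwise it is total, and so every marked $x\ge\theta_n$ satisfies $\psi_n(x)<\mu(x)$. But then (1), (2) and (3) all fail at almost all stages, a contradiction. Since the domain is finite, (1) and (3) do fail at almost all stages. In particular,
$$\psi_n(x)<\mu(x)\quad\text{for every marked }x\ge\theta_n.\tag{E1}$$

Now suppose that $\theta_n$ is known. Using the oracle $\mu$, search for a stage $s$ at which $\theta(e_n,s)=\theta_n$, conditions (1) and (3) fail, and $\mu(\ell_n(s))\le s$. Every sufficiently large stage qualifies.

We claim that there is no $n$-request $s'\ge s$. If there were, take the least one. Conditions (1) and (3) remain false from $s$ to $s'$, so $x=\ell_n(s)\ge\theta_n$ is marked at stage $s'$. Then $\psi_n(x)=s'\ge\mu(x)$, contrary to (E1).

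It follows that $n\in K$ iff $n\in K_s$, and that $\theta_{n+1}=\theta(e_{n+1},s)$. Starting from the single number $\theta_0$, we can thus compute $K$ from $\mu$. □

Say that a learner *relapses* on a text for $L$ if it conjectures $L$, later a proper subset of $L$, and still later $L$ again. A relapse violates each of the nine constraints of Figure 2.

We first describe the idea of the next proof. A learner $N$ is shown a cofinite set $U$, and at some point it outputs an index $g$. We cannot tell whether $H_g=U$. So we remove $U$ from the class and put in $H_g$ itself, whatever it turns out to be, together with a finite subset of it. Then $N$ has to relapse on $H_g$.

For the class to stay iteratively learnable, two things are needed. First, $H_g$ must contain data on which our own learner has not yet committed itself. Second, $H_g$ must avoid the finite complement of $U$, so that it does not interfere with the languages used against other learners. In a decidable space both conditions can simply be tested. In an r.e. space, $N$ has two defences: it can let $H_g$ be enumerated very slowly, or it can let a forbidden element enter $H_g$ after we have acted. We show that the second defence cannot always work unless the space computes $K$, and we apply Lemma 4 to the first.

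**Theorem 5.** *Let $\mathcal H$ be a hypothesis space whose membership problem is not Turing complete. Then there is a class $\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$ such that every $\mathbf{Txt}^{\mathrm{fat}}\mathbf{GEx}_{\mathcal H}$-learner for $\mathcal L$ relapses on some fat text for a member of $\mathcal L$.*

*Proof.* Let $E$ be the membership problem, and let $N_0,N_1,\ldots$ be an effective list of all full-information learners. For $c\in\mathbb N$ put
$$P_c=\{2i+1\mid i<c\}\cup\{2c\},\qquad Z_c=[0,2c+1]\setminus P_c,$$
$$U_c=\mathbb N\setminus Z_c,\qquad U_c^x=U_c\cap[0,x].$$
If $d<c$ then $2d\in P_d\cap Z_c$, and if $d>c$ then $2c+1\in P_d\cap Z_c$. Hence $P_d\subseteq U_c$ holds only for $d=c$.

For $x\ge2c+2$, let $\sigma_{c,x}$ be the concatenation of the increasing listings of $U_c^{2c+2},\ldots,U_c^x$. These sequences are initial segments of one fat text for $U_c$.

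Write $c=\langle n,e,j\rangle$. Let $g(c,x)=N_n(\sigma_{c,y})$ for the largest $y$ with $2c+2\le y\le x$ for which this computation halts within $x$ steps. If there is no such $y$, let $g(c,x)={?}$.

*Process $c$* goes through the rounds $x=2c+2,2c+3,\ldots$, entering a round when the preceding one has been passed. Round $x$ is as follows.

1. Compute $s=\varphi_e(x)$ and $g=g(c,x)$.
2. If $g={?}$ or $U_c^{x+1}\not\subseteq H_{g,s}$, then the round is passed.
3. Otherwise the round is *critical with index $g$*. Wait until an element of $Z_c$ is enumerated into $H_g$ or $j$ is enumerated into $K$. If the former is observed first, the round is passed. If the latter is observed first, the process *halts in round $x$ with index $g$*.

A round may also last forever. The class $\mathcal L$ consists of

- the set $U_c$, for every process $c$ which passes all rounds;
- the sets $U_c^x$ and $H_g$, for every process $c$ which halts in a round $x$ with an index $g$ such that $H_g\subseteq U_c$.

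In the second case $U_c^x\subset U_c^{x+1}\subseteq H_g$. Every language $L$ contributed by process $c$ therefore satisfies $P_c\subseteq L\subseteq U_c$.

*The class is iteratively learnable.* Given a number $y$, run process $c$ through the rounds up to $y$. Let $v_c(y)$ be $0$ if all these rounds are passed, $1$ if the process halts in round $y$, and $2$ if it halts in an earlier round. If process $c$ contributes to $\mathcal L$, then $v_c$ is total.

The learner conjectures the empty set and stores the set of data seen, until this set includes some $P_c$. On a text for a member of $\mathcal L$ this happens after finitely many steps and reveals the contributing process. From then on, the learner stores only $c$ and the maximum of $v_c(y)$ over all data $y$ seen so far. For the values $0$, $1$ and $2$ it conjectures $U_c$, $U_c^x$ and $H_g$, respectively, where $x$ and $g$ are the halting round and index of the process.

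If all rounds are passed, the maximum stays $0$. If the process halts, the maximum converges to $1$ on texts for $U_c^x$ and to $2$ on texts for $H_g$. So $\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$.

*Every learner relapses.* Suppose that $N_n$ learns $\mathcal L$ from fat texts without ever relapsing on them. We first show:

(E2) No process $c=\langle n,e,j\rangle$ halts with an index $g$ such that $H_g\subseteq U_c$.

Otherwise, let $x$ be the halting round. Both $U_c^x$ and $H_g$ are in $\mathcal L$, and $N_n$ outputs $g$ on a sequence over $U_c^x$. Continue this sequence with a fat text for $U_c^x$ until $N_n$ conjectures $U_c^x$, and then continue with a fat text for $H_g$. The result is a fat text for $H_g$ on which $N_n$ relapses. This proves (E2).

Let $J$ be the set of all $j$ such that, for some $e$, the process $c=\langle n,e,j\rangle$ reaches a critical round whose index $g$ satisfies $H_g\cap Z_c=\emptyset$. As $Z_c$ is finite, $J$ is r.e. relative to $E$. For $j\in J\cap K$ the process would halt in that round, contrary to (E2). Thus $J\subseteq\mathbb N\setminus K$. Equality would give $K\le_T E$, so we can fix a number $j\notin J\cup K$.

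Given $e$, let $c=\langle n,e,j\rangle$. Let $\theta(e,s)$ be the least $z\ge2c+2$ such that, for all $x$ with $z\le x\le s$, the value $g(c,x)$ equals $g(c,s)$ and is a number not exceeding $z$. Every $z>s$ satisfies this condition, so $\theta$ is recursive.

Let $\mu(x)$ be the least $s$ such that
$$H_{i,s}\cap[0,x+1]=H_i\cap[0,x+1]\quad\text{for all }i\le x.$$
Then $\mu\le_T E$, and $\mu$ has a non-decreasing recursive approximation.

Suppose that $\varphi_e$ is total. Since $j\notin K$, process $c$ never halts. Since $j\notin J$, it passes every critical round. Hence it passes all rounds, and $U_c\in\mathcal L$. Consequently $g(c,x)$ converges to an index $g$ for $U_c$, and $\theta(e,s)$ converges to a number $z\ge g$ such that $g(c,x)=g$ for all $x\ge z$.

No round $x\ge z$ is critical, because $H_g\cap Z_c=\emptyset$ and $j\notin J$. So for $x\ge z$ some element of $H_g\cap[0,x+1]$ is missing from $H_{g,\varphi_e(x)}$. As $g\le x$, this gives $\varphi_e(x)<\mu(x)$.

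By Lemma 4, $K\le_T\mu\le_T E$. This contradicts the assumption on $\mathcal H$. □

**Corollary 6.** *Let $\delta$ be any constraint from Figure 2. Each of the equalities*

- $\mathbf{TxtIt}\delta\mathbf{Ex}_{\mathcal H}=\mathbf{TxtItEx}_{\mathcal H}$,
- $\mathbf{Txt}^{\mathrm{fat}}\mathbf{It}\delta\mathbf{Ex}_{\mathcal H}=\mathbf{Txt}^{\mathrm{fat}}\mathbf{ItEx}_{\mathcal H}$,
- $\mathbf{TxtG}\delta\mathbf{Ex}_{\mathcal H}=\mathbf{TxtGEx}_{\mathcal H}$

*implies that the membership problem of $\mathcal H$ is Turing complete. In particular, $u(\mathcal H)\ge1$ for every decidable hypothesis space.*

Together with Theorem 3, this shows that exactly one Turing degree contains the membership problem of a space with $u(\mathcal H)=0$, namely the degree of $K$.

## 5 Regular Expressions and Context-Free Grammars

In the previous section the meaning of a conjecture could not be verified. If it can be verified for some very simple languages, then far more than one U-shape can be enforced.

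**Definition 7.** A hypothesis space is *transparent* if the set of pairs $(i,R)$ such that $L(R)$ is an infinite subset of $b^*a^*$ and $H_i=L(R)$ is r.e.

Regular expressions are transparent, and so are context-free grammars. Indeed, for $L(R)\subseteq b^*a^*$ we have $H_i=L(R)$ iff $H_i\subseteq b^*a^*$ and the two languages have the same Parikh image. Inclusion of a context-free language in a regular language is decidable. The Parikh images are effectively semilinear [Par66], and equality of semilinear sets is decidable [GS66].

The same argument applies to any formalism which is effectively semilinear and effectively closed under intersection with regular languages. An example is given by the multiple context-free grammars used for natural language [VWJ87, SMFK91].

**Definition 8.** A *pattern* of length $n\ge1$ is a family $V$ of nonempty subsets of $\{0,\ldots,n\}$. It is *centred* if $\{0,\ldots,n\}\in V$. The pattern of a tuple of sets $(X_0,\ldots,X_n)$ is
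$$\big\{\,\{i\mid x\in X_i\}\ \big|\ x\in X_0\cup\cdots\cup X_n\,\big\}.$$
A learner *shows* $V$ on a text $T$ if there are $t_1<\cdots<t_n$ with $\mathrm{content}(T[t_1])\ne\emptyset$ such that $(\mathrm{content}(T),H_{p(t_1)},\ldots,H_{p(t_n)})$ has the pattern $V$.

A pattern lists the nonempty cells of a Venn diagram. It therefore determines all inclusions between sets built from the target and the conjectures by union, intersection and difference. Apart from conjectures made before the first datum, each of **NUSh**, **Dec**, **Caut**, **Mon** and **SMon** amounts to forbidding finitely many patterns.

Let $\Gamma_e=b^{e+1}a^*$, and let $T_e$ be the text $b^{e+1}\diamond b^{e+1}a\diamond b^{e+1}a^2\diamond\cdots$ for $\Gamma_e$.

**Lemma 9.** *Let $D(e,i)$ be finite subsets of $a^*$ which can be computed, as finite lists, from $e$ and $i$. Let $f(e,s)$ be recursive and, for each $e$, non-decreasing and bounded in $s$. Put*
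$$L_e=\Gamma_e\cup D(e,\lim_sf(e,s)),\qquad\mathcal L=\{a^*\}\cup\{L_e\mid e\in\mathbb N\}.$$

(a) *$\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$ for every hypothesis space $\mathcal H$.*

(b) *Suppose an iterative learner $N$ learns $a^*$ and $L_e$, and $\sigma$ is a locking sequence of $N$ for $a^*$ with $\mathrm{content}(\sigma)\subseteq L_e$. Then $N$ converges on $\sigma\diamond T_e$ to an index for $L_e$.*

*Proof.* (a) The learner conjectures $a^*$ until it sees a word of some $\Gamma_e$. From then on it keeps the largest value $i=f(e,s)$ over the words $b^{e+1}a^s$ seen so far and conjectures $\Gamma_e\cup D(e,i)$.

(b) Let $\tau$ list $L_e\cap a^*$. Then $\sigma\diamond\tau\diamond T_e$ is a text for $L_e$, and $N^*(\sigma\diamond\tau)=N^*(\sigma)$. □

So an iterative learner cannot read the finite part of $L_e$ off the text. It has to follow the approximation $f$, and we can lead it wherever we like.

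**Theorem 10.** *There is a class $\mathcal L$ of infinite regular languages with the following properties.*

(a) *$\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$ for every hypothesis space $\mathcal H$.*

(b) *$\mathcal L\in\mathbf{TxtGConsvCautSDecEx}_{\mathcal H}$ for every hypothesis space $\mathcal H$.*

(c) *If $\mathcal H$ is transparent, then every $\mathbf{TxtItEx}_{\mathcal H}$-learner for $\mathcal L$ shows every centred pattern on some text for a member of $\mathcal L$. Moreover, each of the conjectures $H_{p(t_1)},\ldots,H_{p(t_n)}$ contains all data seen up to time $t_n$.*

*Proof.* Let $e$ range over an effective one-one numbering of the triples $(k,\sigma,V)$, where $k\in\mathbb N$, $\sigma$ is a sequence over $a^*$ and $V$ is a centred pattern, say of length $n$. Effectively choose distinct words $z_I\in a^*\setminus\mathrm{content}(\sigma)$ for $I\in V$. For $0\le i\le n$ put
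$$X_i=\Gamma_e\cup\mathrm{content}(\sigma)\cup\{z_I\mid I\in V,\ i\in I\},$$
and let $X_{n+1}=X_0$. Since $V$ is centred, $(X_0,\ldots,X_n)$ has the pattern $V$. Compute a regular expression $R_i$ for each $X_i$, and let $T=\sigma\diamond T_e$ and $t_0=|\sigma|$.

A search for $e$ goes through the phases $1,\ldots,n+1$. In a phase $i\le n$ it looks for a number $t_i>t_{i-1}$ with $\langle T[t_i],R_i\rangle\in W_k$, and it enters the next phase when it has found one. Phase $n+1$ lasts forever. Let $L_e=X_i$ for the last phase $i$ which is entered, and let $\mathcal L=\{a^*\}\cup\{L_e\mid e\in\mathbb N\}$.

Part (a) follows from Lemma 9(a), with $f(e,s)$ the phase of the search after $s$ steps.

For (b), the learner conjectures $a^*$ until a word of some $\Gamma_e$ appears. Afterwards it conjectures the union of $\Gamma_e$ and the data seen, keeping the index while this set stays the same. It changes its mind only on a datum outside the current conjecture, and all later conjectures contain that datum. So it is conservative, cautious and strongly decisive.

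For (c), let $N$ be an iterative learner for $\mathcal L$ and $V$ a centred pattern. Let $\sigma$ be a locking sequence of $N$ for $a^*$. By transparency there is a $k$ with
$$W_k=\{\langle\tau,R\rangle\mid L(R)\text{ is an infinite subset of }b^*a^*,\ N^*(\tau)\text{ is defined and }H_{N^*(\tau)}=L(R)\}.$$
Consider $e=(k,\sigma,V)$. If a phase $i\le n$ lasted forever, then $L_e=X_i$. By Lemma 9(b), $N$ would converge on $T$ to an index for $X_i$, and so the phase would end.

Hence all of $t_1,\ldots,t_n$ are found, $N$ conjectures $X_i$ on $T[t_i]$, and $L_e=X_0$. The content of $T[t_n]$ is contained in every $X_i$. Thus $T[t_n]$ extends to a text for $L_e$ with the required properties. □

This determines which constraints on patterns restrict iterative learning.

**Corollary 11.** *Every transparent space has $u(\mathcal H)=\infty$. Furthermore, let $\mathcal H$ be the space of regular expressions or of context-free grammars, and let $\mathcal V$ be any set of patterns. Then the following are equivalent.*

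(a) *Every $\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$ has a $\mathbf{TxtItEx}_{\mathcal H}$-learner which shows no pattern from $\mathcal V$ on texts for members of $\mathcal L$.*

(b) *No pattern in $\mathcal V$ is centred.*

*Proof.* For the first assertion, apply Theorem 10 to the pattern of $(X,X,Y,X,Y,\ldots,X,Y)$, where $X\ne Y$ and $X\cap Y\ne\emptyset$. The same theorem shows that (a) implies (b).

For the converse, let a learner store the first word it sees, simulate a given iterative learner, and add the stored word to each conjecture. This preserves convergence to a correct index. From the first word on, all conjectures share that word with the target, so only centred patterns are shown. □

The four criteria **Ex**, **DecEx**, **CautEx** and **WMonEx**, which coincide for iterative learners by Theorem 3, now become pairwise different.

**Corollary 12.** *For every transparent space $\mathcal H$,*

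(a) $\mathbf{TxtItDecEx}_{\mathcal H}\not\subseteq\mathbf{TxtItCautEx}_{\mathcal H}$;

(b) $\mathbf{TxtItCautEx}_{\mathcal H}\not\subseteq\mathbf{TxtItNUShEx}_{\mathcal H}$;

(c) $\mathbf{TxtItDecCautEx}_{\mathcal H}\not\subseteq\mathbf{TxtItWMonEx}_{\mathcal H}$.

*Proof.* Fix a centred pattern $V$, and keep only $a^*$ and those $L_e$ whose triple has the pattern $V$. The proof of Theorem 10(c) still shows that every iterative learner shows $V$. The learner from Lemma 9(a) conjectures $a^*$ and then a subsequence of $X_1,\ldots,X_n,X_0$, all of which are incomparable with $a^*$.

For (a), take $n=1$ and $X_0\subset X_1$. For (b), take $n=2$ with $X_0=X_1$ incomparable with $X_2$. For (c), take $n=2$ with $X_0=X_2$ incomparable with $X_1$, and use the last sentence of Theorem 10. □

## 6 Context-Sensitive Grammars

A context-sensitive grammar cannot wait for a computation, but it can behave differently on words long enough to see the computation halt. In this section we show that this removes all U-shapes but one.

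We first need a simulation which ends in a state that stays correct on *every* continuation within the target language, and not only on the given text. The difficulty is that a datum which the learner has ignored earlier may cause a mind change when it occurs again. As in [CM08, JKMS16], we maintain a bound on such data. The simulation below uses only conjectures of the original learner, so it works in every hypothesis space.

Let $M$ be a $\mathbf{TxtItEx}_{\mathcal H}$-learner for a nonempty class $\mathcal L$. Define
$$
\begin{aligned}
C(\sigma)&=\{x\in\mathbb N\cup\{\#\}\mid M^*(\sigma\diamond x)\text{ is defined and equals }M^*(\sigma)\},\\
B(\sigma)&=\{x\in\mathbb N\cup\{\#\}\mid M^*(\sigma\diamond x)\text{ is defined and differs from }M^*(\sigma)\},\\
F(\sigma)&=\mathrm{content}(\sigma)\cup\bigcup_{t\le|\sigma|}C(\sigma[t]).
\end{aligned}
$$
Call $\sigma$ *quiet* if $\#\in C(\sigma)$. Note that $F(\sigma)\subseteq F(\sigma\diamond\tau)$. The following is essentially Claim 11 of [JKMS16].

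**Lemma 13.** *Let $L\in\mathcal L$ and let $\rho$ be quiet. If $\mathrm{content}(\rho)\subseteq L\subseteq F(\rho)$ and $L\cap B(\rho)$ is finite, then $H_{M^*(\rho)}=L$.*

*Proof.* Insert each of the finitely many $x\in(L\cap B(\rho))\setminus\mathrm{content}(\rho)$ into $\rho$ after an initial segment $\rho[t]$ with $x\in C(\rho[t])$. This does not change the last conjecture. Append an infinite listing of $(L\cap C(\rho))\cup\{\#\}$. The result is a text for $L$ on which $M$ converges to $M^*(\rho)$. □

Let $\sigma\cdot x$ be $\sigma$ if $x\in C(\sigma)$, and $\sigma\diamond x$ if $x\in B(\sigma)$. The *states* of the simulation are tuples $q=(\sigma,\rho,m,D)$, and the initial state is $(\emptyset,\emptyset,0,\emptyset)$. Here $\sigma$ records the mind changes of $M$, and $\rho$ is an earlier value of $\sigma$ on which the conjecture is based. The number $m$ is a guess at a bound for $L\cap B(\rho)$, and $D$ collects the data which have changed the state.

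A datum $x\in\mathbb N\cup\{\#\}$ *objects* to $q$ if

(i) $\rho$ is not quiet; or

(ii) $x\notin F(\rho)$; or

(iii) $x$ is a number greater than $m$, and either $x\in B(\rho)$ or a number greater than $m$ appears within $x$ steps of a fixed uniform enumeration of $H_{M^*(\rho)}\cap B(\rho)$.

This depends only on $\rho$, $m$ and $x$. The next state $\Delta(q,x)=(\sigma',\rho',m',D')$ is defined as follows.

- $\sigma'=(\sigma\cdot x)\cdot\#$.
- If $x$ objects, then $\rho'=\sigma'$ and $m'=\max(m,x)$, where $\#$ counts as $0$. Otherwise $\rho'=\rho$ and $m'=m$.
- $D'=D\cup\{x\}$ if $x\ne\#$ and $(\sigma',\rho',m')\ne(\sigma,\rho,m)$. Otherwise $D'=D$.

We extend $\Delta$ to sequences and write $D(q)$ for the last component of $q$. Let $h(q)$ be the value of $M^*$ on the longest quiet initial segment of $\rho$, or on $\emptyset$ if there is none.

The functions $\Delta$ and $h$ are partial recursive. They are defined as long as all data come from one member of $\mathcal L$, because $M^*$ is defined on all sequences over such a language. Each component of the state can only grow, so a state which has been left is never entered again.

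**Lemma 14.** *On every text $T$ for a language $L\in\mathcal L$, the states converge to a state $q$ such that $H_{h(\Delta(q,\tau))}=L$ for all $\tau$ over $L$. If $L$ is infinite, then no element of $L\cup\{\#\}$ objects to $q$.*

*Proof.* Let $\sigma_t$ be the first component of the state after $T[t]$. By induction,
$$\mathrm{content}(\sigma_t)\subseteq\mathrm{content}(T[t])\subseteq F(\sigma_t).$$
Furthermore, $\sigma_t$ follows the run of $M$ on the text $T(0)\diamond\#\diamond T(1)\diamond\#\diamond\cdots$ and grows only at mind changes. So $\sigma_t$ converges to a quiet sequence $\sigma$ with $H_{M^*(\sigma)}=L\subseteq F(\sigma)$. All data arriving after convergence are in $C(\sigma)$, so $L\cap B(\sigma)$ is finite.

Suppose there were infinitely many objections. Then eventually $\rho=\sigma$, and from then on (i) and (ii) are impossible. Each objection by (iii) increases $m$, and none is possible once $m$ bounds $L\cap B(\sigma)$. This is a contradiction. Hence the states converge to some $q=(\sigma,\rho,m,D)$.

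Let $t$ be the time just after the last objection, or $0$ if there is none. Then $\rho=\sigma_t$, and $\rho$ is quiet by (i). The data in $T[t]$ belong to $F(\rho)$, and the later data do so by (ii). By (iii), the later data which are in $B(\rho)$ are at most $m$, so $L\cap B(\rho)$ is finite. Lemma 13 gives $H_{h(q)}=H_{M^*(\rho)}=L$.

Let $L$ be infinite. If $L\cap B(\rho)$ had an element greater than $m$, then every sufficiently large number would object to $q$, and $T$ contains arbitrarily large numbers. So $L\cap B(\rho)\subseteq[0,m]$, and no element of $L\cup\{\#\}$ objects to $q$. Therefore no $\tau$ over $L$ changes $\rho$, $m$ or the value of $h$.

Let $L$ be finite, and let $\tau$ be over $L$. The second component of $\Delta(q,\tau)$ is either $\rho$ or an extension of $\sigma$. In the latter case its longest quiet initial segment $\rho'$ also extends $\sigma$, because $\sigma$ is quiet. Thus $L\subseteq F(\rho')$, and Lemma 13 gives $H_{M^*(\rho')}=L$. □

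By Theorem 5, a decidable space cannot always spoil a conjecture in such a way that it is certain to be wrong. We will see that it is enough to spoil different conjectures in different ways.

**Definition 15.** Let $\mathcal H$ and $\mathcal G=(G_i)_{i\in\mathbb N}$ be hypothesis spaces and $k\ge1$. A *$k$-revocation* from $\mathcal H$ to $\mathcal G$ is a recursive function $r$ such that

1. $G_{r(i,j)}=H_i$ whenever $j\notin K$;
2. for each language $X$, at most $k$ pairs $(i,j)$ with $j\in K$ satisfy $G_{r(i,j)}=X$.

The languages $G_{r(i,j)}$ with $j\in K$ are called *revoked*.

**Theorem 16.** *Let $\mathcal H$ be decidable, let $r$ be a $k$-revocation from $\mathcal H$ to $\mathcal G$, and let $\mathcal L\in\mathbf{TxtItEx}_{\mathcal H}$. Then $\mathcal L$ has a $\mathbf{TxtItEx}_{\mathcal G}$-learner such that, on each text for a member of $\mathcal L$, the times at which any given language is conjectured form at most $k+1$ intervals. In particular, the learner makes at most $k$ U-shapes. If $k=1$ and no revoked language belongs to $\mathcal H$, then it is decisive.*

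*Proof.* Apply the above simulation to a learner for $\mathcal L$. Call a state $q$ *doomed* if $h(q)$ is defined and

- $D(q)\not\subseteq H_{h(q)}$, or
- for some $\tau$ over $H_{h(q)}$, the index $h(\Delta(q,\tau))$ is defined and $H_{h(\Delta(q,\tau))}\ne H_{h(q)}$.

Since $\mathcal H$ is decidable, the set of doomed states is r.e. Let $\kappa$ be a one-one reduction of this set to $K$. The new learner carries the state $q$ and outputs
$$\mathrm{pad}\big(r(h(q),\kappa(q)),\,q\big).$$

Fix a text for $L\in\mathcal L$. By Lemma 14 the states converge to a state $q$ with $H_{h(q)}=L$ which is not doomed. So the learner converges to an index for $L$.

Fix a language $X$. Call a state of this run an *$X$-state* if it is not doomed and $H_{h(q)}=X$. Suppose the learner reads $x$ in an $X$-state $q$ and moves to $q'\ne q$.

*Case 1: $x\in X\cup\{\#\}$.* Then $H_{h(q')}=X$ and $D(q')\subseteq X$. If some $\tau$ showed that $q'$ is doomed, then $x\diamond\tau$ would show that $q$ is doomed. So $q'$ is again an $X$-state.

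*Case 2: $x\notin X\cup\{\#\}$.* Then $x$ belongs to the last component of $q'$ and of all later states. So none of them is an $X$-state.

Hence the times spent in $X$-states form at most one interval. At all other times at which $X$ is conjectured, the state is doomed. As $\kappa$ is one-one, at most $k$ doomed states yield $X$, and each of them occupies one interval. This gives at most $k+1$ intervals. For $X=L$ the last interval is infinite, so there are at most $k$ U-shapes.

If no revoked language belongs to $\mathcal H$, then no language arises from both kinds of state. For $k=1$, each language is then conjectured in at most one interval. □

**Corollary 17.**

(a) *The space of context-sensitive grammars has $u(\mathcal H)=1$.*

(b) *Every class which is iteratively learnable with context-free grammars is iteratively and decisively learnable with context-sensitive grammars.*

(c) *For every decidable space $\mathcal H$ there is a decidable space $\mathcal G$ with $\mathbf{TxtItEx}_{\mathcal H}\subseteq\mathbf{TxtItDecEx}_{\mathcal G}$. One can never take $\mathcal G=\mathcal H$.*

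*Proof.* Given pairwise disjoint infinite sets $Y_0,Y_1,\ldots$, put
$$A_{i,j}=\{w\in H_i\mid j\notin K_{|w|}\}\cup\{w\in Y_{\langle i,j\rangle}\mid j\in K_{|w|}\}.$$
For $j\notin K$ this is $H_i$. For $j\in K$ it is a finite variant of $Y_{\langle i,j\rangle}$, so these languages are pairwise different.

For (a) and (b), let $Y_n=\{a^{p^m}\mid m\ge1\}$, where $p$ is the $n$-th prime. If $i$ is a context-sensitive or context-free grammar, then $A_{i,j}$ is accepted in nondeterministic linear space by a machine computable from $i$ and $j$. Hence a context-sensitive grammar for $A_{i,j}$ can be computed [Kur64]. This is a 1-revocation, and by the pumping lemma no revoked language is context-free. Theorem 16 gives (b) and the upper bound in (a). Corollary 6 gives the lower bound.

For (c), let $Y_n=\{\langle n,i,y\rangle\mid i,y\in\mathbb N,\ \langle n,i,y\rangle\notin H_i\}$. These sets are uniformly recursive and pairwise disjoint. Each of them differs infinitely from every $H_i$, and in particular from the empty set. The family $G_{\langle i,j,z\rangle}=A_{i,j}$ is a decidable hypothesis space, and Theorem 16 applies with $r(i,j)=\langle i,j,0\rangle$. The last assertion follows from Corollary 6. □

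The proof of (a) applies equally to polynomially clocked programs and to primitive recursive programs. It also shows that the one remaining U-shape never occurs on a context-free target.

## 7 Hypothesis Spaces for the Regular Languages

Figure 1 might suggest that $u(\mathcal H)$ measures expressive power, or that it takes only the values $0$, $1$ and $\infty$. Neither is the case.

**Theorem 18.** *For every $k\in\mathbb N\cup\{\infty\}$ there is a hypothesis space $\mathcal H$ with $u(\mathcal H)=k$ whose languages are exactly the regular languages. It can be chosen decidable iff $k\ne0$.*

*Proof.* For $k=\infty$, take the regular expressions. By Corollary 6, no decidable space has the value $0$. Two constructions remain.

*The case $k=0$.* Let
$$H_{\langle R,e\rangle}=\{x\in L(R)\mid x<s\text{ for some }s\in W_e\}.$$
This is a hypothesis space, and all its languages are regular. A *piece* of an index $i$ is a finite initial segment of the ordered set $H_i$. The pieces of $i$ can be enumerated. From $i$ and an enumeration of some of its pieces, one can compute an index for their union.

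Given an iterative learner for a class $\mathcal L$, use the simulation of Section 6. Call a piece $S$ of $h(q)$ *secure at $q$* if one of the following holds, with all computations involved converging.

(A) No element of $S\cup\{\#\}$ objects to $q$.

(B) Only finitely many states $q'$ are reachable from $q$ by sequences over $S$, and $S$ is a piece of $h(q')$ for each of them.

This is an r.e. condition. In state $q$, the new learner conjectures the union of all pieces secure at $q$. Fix a text for $L\in\mathcal L$. Directly from (A) and (B) we have:

(E3) If $S$ is secure at the current state and the next datum is in $S\cup\{\#\}$, then $S$ is secure at the next state.

Let $q$ be the final state. If $L$ is infinite, then all pieces of $h(q)$ satisfy (A) by Lemma 14. If $L$ is finite, then only finitely many states are reachable from $q$ over $L$. Otherwise König's lemma would give an infinite sequence of symbols from $L\cup\{\#\}$, each of which changes the state, and hence a text for $L$ on which the states diverge. So $L$ satisfies (B) by Lemma 14. In both cases the final conjecture is $L$.

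Suppose now that $L$ is conjectured at some time. If $L$ is infinite, then arbitrarily large initial segments of $L$ are secure. By (E3) the same holds at the next state, so the next conjecture is $L$ as well.

If $L$ is finite, then no proper superset of $L$ is ever secure, since by (E3) it would still be secure at the final state. For $L=\emptyset$ this means that all conjectures are correct. For $L\ne\emptyset$, the set $L$ is secure when it is conjectured, and it remains secure by (E3). As the pieces of an index form a chain, all later conjectures equal $L$. Hence $u(\mathcal H)=0$.

*The case $1\le k<\infty$.* We build a space with a revocation which is allowed to fail $k$ times for each language.

Indices are sequences $i=(R,j_1,\ldots,j_m)$ with $m\ge0$, where $R=R(i)$ is a regular expression. The index is *triggered at stage $s$* if $m\ge1$ and $j_m\in K_s$. Its *root at stage $s$* is its longest prefix triggered at stage $s$, possibly $i$ itself, or $(R)$ if there is no such prefix. Stage $s$ has three steps.

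1. The searches $e\le s$ described below may *select* indices. They consult only earlier stages.
2. Every index which is triggered at stage $s$, is not yet dead, and is not the root at stage $s$ of an index selected so far, *dies*.
3. Let $|w|=s$, and let $i'$ be the root of $i$ at stage $s$. If $i'$ is not dead, then $w\in H_i$ iff $w\in L(R(i))$. If $i'$ died at stage $d$, then $w\in H_i$ iff $w=a^{\langle i',d\rangle}$.

Only finitely many indices are selected by each stage, so the membership problem is decidable. We have $H_{(R)}=L(R)$. Appending a number $j\notin K$ to an index does not change its language, and this provides padding.

Let $e$ range over an effective one-one numbering of the pairs $(N,\sigma)$, where $N$ is an iterative learner and $\sigma$ is a sequence over $a^*$. Put
$$X_e=\Gamma_e\cup\mathrm{content}(\sigma),\qquad X'_e=X_e\cup\{z\},\qquad T=\sigma\diamond T_e,$$
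where $z$ is the least word in $a^*\setminus\mathrm{content}(\sigma)$.

Search $e$ has the phases $1,\ldots,2k+1$, the last of which lasts forever. Let $t_0=0$. If the search is in a phase $n\le2k$ at stage $s$, it looks for a $t_n$ with $t_{n-1}<t_n\le s$ such that $g=N^*(T[t_n])$ is computed within $s$ steps and the following holds.

- For odd $n$: $L(R(g))=X_e$, the set $H_g$ agrees with $X_e$ on all words shorter than $s$, and the root of $g$ at stage $s$ has not died before stage $s$.
- For even $n$: $H_g$ differs from $X_e$ on some word shorter than $s$.

If there is one, the search takes the least such $t_n$, selects $g$ if $n$ is odd, and enters the next phase.

A selected index $g$ satisfies $H_g=X_e$. Indeed, from the selection on, its current root is protected from dying. The root changes only to a longer prefix which has just been triggered and so has not died earlier.

Next consider an index $i$ which is first triggered at stage $s$. From then on it is its own root.

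If $i$ dies at stage $d$, then $H_i$ is finite and has the unique longest word $a^{\langle i,d\rangle}$. These languages are pairwise different.

If $i$ never dies, then at stage $s$ it is the root of an index $g$ selected by some search $e$. The indices $i$ and $g$ have the same roots up to stage $s$, and afterwards $H_i$ follows $R(i)=R(g)$. Thus $H_i=L(R(i))=X_e$. The sets $X_e$ are pairwise different, so $i$ must be the final root of one of the at most $k$ indices selected by search $e$.

It follows that appending $j$ to $i$ is a $k$-revocation from $\mathcal H$ to itself. By Theorem 16, $u(\mathcal H)\le k$.

Every index $g$ has the same language as its final root. So $H_g$ is finite if this root dies, and $H_g=L(R(g))$ otherwise. In particular, all languages of the space are regular. Moreover, every index for $X_e$ satisfies the condition for odd phases at all large stages.

For the lower bound, let $L_e=X_e$ if the last phase of search $e$ is odd, and $L_e=X'_e$ otherwise. By Lemma 9(a), $\{a^*\}\cup\{L_e\mid e\in\mathbb N\}$ is iteratively learnable. Let $N$ be any iterative learner for this class, let $\sigma$ be a locking sequence of $N$ for $a^*$, and let $e=(N,\sigma)$.

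By Lemma 9(b), $N$ converges on $T$ to an index for $L_e$, so no phase $n\le2k$ lasts forever. Hence $L_e=X_e$, and $T$ is a text for $L_e$. On this text $N$ is correct at the times $t_1,t_3,\ldots,t_{2k-1}$ and wrong at the times $t_2,t_4,\ldots,t_{2k}$. Therefore $u(\mathcal H)\ge k$. □

## 8 Conclusion

The theorems which remove U-shapes from explanatory and iterative learning depend on conjectures whose membership problem is Turing complete. With context-sensitive grammars one U-shape remains, and one is enough. With regular expressions or context-free grammars, an iterative learner can be led through any pattern of conjectures which share a word with the target.

Turing completeness is necessary but not sufficient. If one adds to the regular expressions, for each $j$, indices for the set which is $\{a\}$ if $j\in K$ and empty otherwise, then the space becomes complete and stays transparent. A structural description of the spaces with $u(\mathcal H)=0$ remains open. So does the value of $u$ for formalisms such as indexed grammars, to which the arguments of Sections 5 and 6 do not directly apply. Finally, our lower bounds use classes built by diagonalisation, and it would be interesting to find U-shapes forced by a class already studied in grammatical inference.
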